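# Which Losses Justify Truncated Decoding? From Single Tokens to Whole Texts

Claude

*Autonomous unpublished manuscript*

## Abstract

Truncation samplers are usually explained as denoisers of a sparse true distribution. Noarov et al. derived top-$k$ decoding at a single token from an $\ell_0$-regularized Bregman objective. We ask which decoders are optimal for *some* loss, when the model is only known to be calibrated.

At a single token, top-$k$ and min-$p$ are the unique optima of explicit losses, away from ties and thresholds. Outside degenerate parameter ranges, top-$p$ and $\epsilon$-sampling are the unique optima of no loss.

Our main theorem concerns whole texts. Consider any decoder with bounded lookahead that discards a lone alternative of probability at most $\delta$. Consider any $[0,1]$-valued loss that scores the distribution of the generated text and has sensitivity $\sigma$ to the tokens after a sufficiently long prefix. We prove that the worst-case regret is $\Omega(\sigma/\log(1/\delta))$. A clipped logarithmic loss attains this rate for min-$p$, top-$p$ and $\epsilon$-sampling. For top-$k$, the rate is $\Theta(\sigma/\log k)$ when $1/k\le\sigma\le1/2$ and the vocabulary has at least $144k/\sigma$ tokens.

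## 1 Introduction

Text is commonly drawn from a language model by deleting the unlikely tokens at each step and renormalizing the rest. The deletion rule may be top-$k$ [1], top-$p$ [2], $\epsilon$-sampling [3] or min-$p$ [4]. A theory of these methods should say which problem they solve.

Noarov et al. [5] treat one decoding step as sparse recovery. They minimize a separable Bregman divergence plus an $\ell_0$ penalty, with the estimate in the first (*primal*) or second (*dual*) argument. The primal KL divergence gives top-$k$. They ask whether top-$p$ and min-$p$ have similar foundations. Their analysis also leaves open whether optimality at each token corresponds to any optimality of the generated text.

A negative answer for one loss would not settle either question, since another loss might work. We therefore quantify over all losses.

**Single tokens.** Min-$p$ has an exact foundation, of dual type, and top-$p$ has none of either type. The shape of the dual objective in [5] is also necessary. Under a connectedness condition, every loss that justifies a truncation sampler becomes, after symmetrization, a homogeneous Bregman score plus a function of the support size.

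**Whole texts.** These foundations do not extend to long texts. The loss may be discontinuous, may contain any bounded regularizer, and may be designed for the decoder at hand. As long as it is sensitive to later tokens, a truncating decoder with bounded lookahead has regret bounded away from zero. The bound decreases only logarithmically as truncation becomes milder.

### 1.1 A roadmap of the results

Section 2 defines the recovery problem. Section 3 treats a single token, and Section 4 contains the main theorem and the matching upper bound. The table summarizes the conclusions, under the conditions on parameters, vocabulary size and text length in Theorems 2 and 3 and Corollary 6.

| Sampler | One token: justified by some loss | One token: primal Bregman form | Long texts: least regret at sensitivity $\sigma$ |
|---|---|---|---|
| top-$k$ | yes | yes [5] | $\Theta(\sigma/\log k)$, for $\sigma\ge 1/k$ |
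| min-$p$ at level $\delta$ | yes | no | $\Theta(\sigma/\log(1/\delta))$ |
| top-$p$ or $\epsilon$-sampling at level $\delta$ | no | no | $\Theta(\sigma/\log(1/\delta))$ |

## 2 Decoding as calibrated recovery

### 2.1 Losses and regret

Let $\mathcal Y=[V]^T$ be the set of texts of length $T$, with $V\ge2$. Write $e_y$ for the point mass at $y$. A **decoder** is a map $\mathrm{Dec}:\Delta(\mathcal Y)\to\Delta(\mathcal Y)$. It sends a model $P$ to the law of the generated text.

**Calibration.** Regard the true distribution $P^*$ as random given what the model knows. The model is *calibrated* if $\mathbb E P^*=P$, which is what minimizing expected cross-entropy produces.

Let $\ell(Q,P^*)$ be any real-valued measure of recovery error. Suppose $\mathrm{Dec}(P)$ minimizes $\mathbb E\,\ell(\cdot,P^*)$ to within $\rho$ for every calibrated law of a sparse $P^*$. One such law is $P^*=e_Y$ with $Y\sim P$. Hence $\mathrm{Dec}(P)$ minimizes $\sum_yP(y)\ell(\cdot,e_y)$ to within $\rho$. Conversely, an error that is linear in $P^*$ has the same expectation under every calibrated law. So the following definition loses nothing.

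**Definition 1 (Regret).** A *loss* is any function $L:\Delta(\mathcal Y)\times\mathcal Y\to\mathbb R$. Put $L(Q,P)=\sum_yP(y)L(Q,y)$ and
$$
\mathrm{Reg}_L(\mathrm{Dec})=\sup_P\Big\{L(\mathrm{Dec}(P),P)-\inf_QL(Q,P)\Big\}.
$$

Every finite dual Bregman objective $\mathrm D_\Phi(P,Q)+R(Q)$ has the form $L(Q,P)$, up to a term depending only on $P$.

### 2.2 Truncation samplers

When $T=1$ we use lowercase $p,q$. A **truncation sampler** is specified by a permutation-invariant function $k(p)$. It keeps the $k(p)$ largest entries of $p$ and divides them by their sum. Ties are broken by token index. Besides top-$k$, we consider two families.

- **Top-$p$** with mass $\mu\in(0,1)$ keeps the fewest tokens whose total probability is at least $\mu$.
- The **threshold rule** with $\tau\in(0,1)$ and $\beta\ge0$ keeps the top token and every $j$ with $p_j>\tau p_{\max}^{\beta}$. The case $\beta=0$ is $\epsilon$-sampling, and $\beta=1$ is min-$p$.

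Call $p$ *regular* if its entries are positive and distinct and $k(\cdot)$ is constant near $p$. The *cell* $U_k$ is the set of regular $p$ with $p_1>\dots>p_V$ and $k(p)=k$. An *output* is a value of $\mathrm{Dec}$ at a regular point.

**Definition 2 (Justification).** A loss *justifies* a truncation sampler if $\mathrm{Dec}(p)$ is the unique minimizer of $L(\cdot,p)$ at every regular $p$.

Uniqueness excludes constant losses. Restricting to regular points makes tie-breaking irrelevant.

## 3 Decoding a single token

### 3.1 The form of the objective is forced

**Theorem 1 (Structure of justifying losses).** Suppose $L$ justifies a truncation sampler whose nonempty cells are connected. The average $\bar L$ of $L$ over relabelings of the vocabulary also justifies it. There are constants $\lambda_k$ and symmetric, convex, positively homogeneous functions $g_k:\mathbb R_+^k\to\mathbb R\cup\{\infty\}$ such that every output $q$, with support $S$, satisfies
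$$
\bar L(q,y)=\lambda_{|S|}-\mathbf 1\{y\in S\}\,\gamma_y(q),\qquad \gamma(q)\in\partial g_{|S|}(q_S).\tag{1}
$$
At regular $p$, the size $k(p)$ maximizes $g_k(p_{(1)},\dots,p_{(k)})-\lambda_k$ among the sizes that occur, where $p_{(1)}>p_{(2)}>\cdots$ are the sorted entries.

Thus, when the true token has been discarded, the loss depends only on how many tokens were kept. No smoothness of $L$ is assumed. The proof is in Appendix A.

### 3.2 Which samplers are justified

**Theorem 2 (Classification).**

1. Top-$k$ is justified.
2. The threshold rule is justified when $0<\beta\le1$. In particular, min-$p$ is justified.
3. If $V\ge3$ and $\tau<1/2$, the threshold rule is not justified for any other $\beta\ge0$. In particular, $\epsilon$-sampling is not justified.
4. If $V\ge3$ and $V>1/\mu$, top-$p$ is not justified.

The losses in parts 1 and 2 are bounded and explicit; see Appendix B.

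### 3.3 Primal decoding allows only the KL cutoff

Primal objectives are not linear in $p$, so they need a separate argument. An *interface* between sizes $k-1$ and $k$ is a connected $C^1$ hypersurface of strictly decreasing positive probability vectors that locally has $U_{k-1}$ on one side and $U_k$ on the other.

**Theorem 3 (Primal rigidity).** Let $\Phi:\Delta_V\to\mathbb R$ be differentiable and strictly convex on the open simplex. Let $R:\Delta_V\to\mathbb R\cup\{\infty\}$ be any penalty that is somewhere finite. Suppose a truncation sampler minimizes $\mathrm D_\Phi(\cdot,p)+R(\cdot)$ at every regular $p$. Then
$$
p_k/(p_1+\dots+p_k)
$$
is constant on every interface between sizes $k-1$ and $k$.

Consequently, for $V\ge3$, no such objective produces min-$p$, $\epsilon$-sampling with $\tau<1/2$, or top-$p$ with $V>1/\mu$.

The KL divergence with a size penalty has cost $-\ln(p_1+\dots+p_k)+\lambda_k$, so it already produces interfaces of this form. Non-separable generators and other penalties give no new ones. The proof is in Appendix C.

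## 4 Decoding whole texts

### 4.1 Truncating decoders and sensitive losses

For a prefix $u$ with $P(u)=0$, we use the convention $P(\cdot\mid u)=e_1$.

**Definition 3.** Let $0<\delta<1/2$.

- A decoder has *lookahead $h$* if, for every $i$, the law of the first $i$ tokens under $\mathrm{Dec}(P)$ depends only on the law of the first $i+h$ tokens under $P$.
- It is *$\delta$-truncating* if it emits token $a$ whenever it reaches a prefix $u$ with $P(\cdot\mid u)=(1-s)e_a+se_{a'}$ and $0\le s\le\delta$.

Nothing else is required. The decoder may renormalize in any way, use memory and randomness, and treat different tokens differently.

Applied at each step, min-$p$ and $\epsilon$-sampling with $\tau=\delta$, and top-$p$ with $\mu=1-\delta$, are $(\delta/3)$-truncating with lookahead $0$.

The adaptive decoders of [5] with penalty $\lambda>0$ are also covered, for a strictly convex generator in $C^1[0,1]$ or a primal $\alpha$-generator with $\alpha>0$. Indeed, as $s\to0$, the cost of $e_a$ tends to $\lambda$. The cost of any other point mass stays bounded away from $\lambda$, and any larger support costs at least $2\lambda$. So these decoders are $\delta$-truncating for some $\delta$ independent of $V$.

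Call a loss *normalized* if $0\le L\le1$ and $\inf_QL(Q,y)=0$ for each $y$. The second condition is harmless, since subtracting a function of $y$ changes no regret. We must also exclude losses that ignore the later part of the text.

**Definition 4 (Sensitivity).** For a normalized loss and $Y$ uniform on $\mathcal Y$, let
$$
\sigma_t(L)=\mathbb E\Big[\inf_Q\ \mathbb E\big[L(Q,Y)\mid Y_1,\dots,Y_t\big]\Big].
$$

This is the least expected loss of someone who knows only the first $t$ tokens. It is $1-V^{t-T}$ for the exact-match loss $1-Q(y)$, and $(1-t/T)(1-1/V)$ for the expected normalized Hamming distance.

### 4.2 A regret bound for every loss

**Theorem 4 (Main theorem).** Let $L$ be a normalized loss and $\rho=\mathrm{Reg}_L(\mathrm{Dec})$. Let $r\ge1$ and $t\le T$ be integers.

1. If $\mathrm{Dec}$ is $\delta$-truncating with lookahead $h$, and $t\ge r(h+2/\delta)$, then
$$
\sigma_t(L)\le1040\,\lceil\log_2(1/\delta)\rceil\,\rho+2^{1-r}.
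$$
2. If $\mathrm{Dec}$ applies top-$k$ at each step, with $k\ge2$, $0<\eta\le1/2$, $V\ge3k/\eta$ and $t\ge r$, then
$$
\sigma_t(L)\le1040\,\lceil\log_2(k/\eta)\rceil\,\rho+12\eta+2^{1-r}.
$$
3. If $\mathrm{Dec}$ is $\delta$-truncating with lookahead $h\le T-2$ and $\rho=0$, then $\sigma_{h+2}(L)=0$.

**Proving Theorem 4.** The proof is in Appendix D. It uses *combs*: distributions with half their mass on a core that the decoder keeps, and half on $N$ light branches, the teeth, that it discards. In part 1, $N$ is about $1/\delta$.

The decoder gives the same output on a comb and on its core. Low regret then forces the loss difference between the two to be nearly independent of the probability of reaching them. If that probability is near one, the difference is at least of order $\sigma_t$, up to the regret. If it is below the truncation level, the difference averages to zero.

Lowering the probability of a single branch would cost a power of $1/\delta$. We instead spread its mass over $1,2,4,\dots,N$ exchangeable branches. Each doubling costs $O(\rho)$, plus a term that telescopes.

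Uniformly random strings are not essential. The proof applies unchanged when $Y$ is uniform on any set of texts in which every proper prefix has exactly $B\ge2$ extensions, with $B$ replacing $V$ in part 2. The loss only needs to be sensitive on one such set.

### 4.3 Example: the clipped logarithmic loss

**Theorem 5 (Matching upper bound).** Let $0<\delta\le1/3$ and
$$
L_\delta(Q,y)=\min\Big\{1,\ \frac{\ln(1/Q(y))}{\ln(1/\delta)}\Big\}.
$$
Suppose a decoder never lowers the conditional probability of a token whose conditional probability exceeds $\delta$. Then its regret is at most $1/(\mathrm e\ln(1/\delta))$, for every $T$. If $V^{T-t}\ge1/\delta$, then $\sigma_t(L_\delta)\ge1/2$.

**Corollary 6 (The best regret over all losses).** Let $0<\sigma\le1/2$, $0<\delta\le1/3$ and $V^{T-t}\ge1/\delta$. Let $\rho^*$ be the infimum of $\mathrm{Reg}_L(\mathrm{Dec})$ over normalized losses with $\sigma_t(L)\ge\sigma$.

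1. For min-$p$ or $\epsilon$-sampling with $\tau=\delta$, or top-$p$ with $\mu=1-\delta$, if $t\ge(6/\delta)\lceil\log_2(4/\sigma)\rceil$, then
$$
\frac{\sigma}{2080\lceil\log_2(3/\delta)\rceil}\le\rho^*\le\frac{\sigma}{\ln(1/\delta)}.
$$
2. For top-$k$ with $\delta=1/(k+1)$, if $V\ge144k/\sigma$ and $t\ge\lceil\log_2(8/\sigma)\rceil$, then
$$
\frac{\sigma}{2080\lceil\log_2(48k/\sigma)\rceil}\le\rho^*\le\frac{\sigma}{\ln(k+1)}.
$$

Both statements are proved in Appendix E.

**The role of lookahead.** Some restriction on lookahead is necessary. Consider the decoder that outputs the most likely text if its probability exceeds $\delta$, and the greedy text otherwise. It is $\delta$-truncating and has regret at most $\delta$ for the exact-match loss. Unlimited lookahead therefore improves the rate from $1/\log(1/\delta)$ to at most $\delta$.

## 5 Related work

**Objectives for decoding.** Our starting point is [5]. Chen, Hagrass and Klusowski [6] obtain truncation as an approximate minimax strategy under total variation perturbations. Ji et al. [7] recover top-$k$ and top-$p$ by optimizing over a support set chosen from the model. Papagiannis, Grama and Szpankowski [8] derive tilted temperature sampling from a constrained sequence-level program. These works fix an objective and solve it, while we fix the decoder and range over losses. Constraints that depend on the model are outside Definition 1, so [7] does not conflict with Theorem 2.

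**Sequence-level effects.** The closest predecessor of Theorem 4 is by Trauger and Tewari [9]. They characterize when lookahead and temperature decoders are optimal for $N$-gram Hamming losses and cross-entropy, and they list top-$k$ and nucleus sampling as future work. Gareev et al. [10] and Kempton and Burrell [11] study the distortion caused by local normalization. The latter give variational principles whose objectives contain the model's local normalizers. Banayeeanzade et al. [12] relate local truncation to sequence-level precision and recall. We know of no earlier regret bound for truncation that is uniform over losses.

**Elicitation.** Justification is elicitability [13] restricted to regular inputs. The subgradient representation of scores and the spherical score are classical [14, 15], as is the necessity of convex level sets [13]. Resin [16] shows that *unnormalized* top-$k$ lists are elicitable. The non-elicitability of shortest prediction intervals [17, 18] is a close precedent for our top-$p$ result. Appendix C starts from the description of Bregman proximal maps by subgradients; see [19]. The subdivision argument in Appendices A and D adapts the envelope and monotonicity arguments of mechanism design [20, 21].

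## 6 Discussion

Under calibration alone, top-$k$ and min-$p$ can be exactly optimal at one token. In the regimes of Corollary 6, no bounded sensitive loss makes them optimal for whole texts.

*Scope.* The lower bounds are worst-case over models, and we have not optimized their constants. They do not say that truncation is harmful in practice. They show that a text-level optimality theorem for it must go beyond calibration and bounded losses, for example by assuming a noise structure such as the smoothing model of [3].

*What the loss observes.* Our losses score the law of the generated text. A teacher-forced loss also inspects the decoder on prefixes that it never generates, and falls outside Theorem 4.

*Open cases.* We have not determined the sharp rate for texts shorter than $1/\delta$, or for fixed-$k$ decoders with non-proportional renormalization.

## A Proof of the structure theorem (Theorem 1)

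The sampler commutes with permutations at regular points. So every relabeling of $L$ justifies it, and so does their average $\bar L$. By symmetry, $\bar L(q,y)$ takes a single value $b(q)$ over all $y\notin\operatorname{supp}q$. We show that $b\circ\mathrm{Dec}$ is constant on $U_k$ for $k<V$.

Fix a closed segment in the open set $U_k$. There is $\varepsilon>0$ such that, for every $p$ on the segment and $q=\mathrm{Dec}(p)$, both points $p\pm\varepsilon(e_V-q)$ lie in $U_k$. These points also have output $q$.

Take $p'$ on the segment, with output $q'$, and put $v=\bar L(q',\cdot)-\bar L(q,\cdot)$. Optimality of $q$ at the two perturbed points, and of $q'$ at $p'$, gives
$$
\varepsilon\,|\langle v,e_V-q\rangle|\le\langle v,p\rangle\le\langle v,p-p'\rangle .
$$
Let $m=p_1+\dots+p_k$. Since $v$ is constant outside $[k]$, we have $\langle v,p\rangle=v_V-m\langle v,e_V-q\rangle$. Therefore
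$$
|b(q')-b(q)|=|v_V|\le(1+1/\varepsilon)\,\langle v,p-p'\rangle .
$$
Cut the segment into $n$ equal pieces and sum this inequality. The right side telescopes to a constant times $1/n$. So $b\circ\mathrm{Dec}$ agrees at the two endpoints. By connectedness it equals a constant $\lambda_k$ on $U_k$. Set $\lambda_V=0$.

For an output $q$ with $k$ nonzero entries, put $\gamma_y(q)=\lambda_k-\bar L(q,y)$ on its support. Define
$$
g_k(x)=\sup\{\langle\gamma(q'),x\rangle:\ q'\text{ is an output with support }[k]\}.
$$
This function is symmetric, convex and positively homogeneous. If $q=\mathrm{Dec}(p)$ has support $[k]$, optimality says that $q$ attains the supremum at $x=(p_1,\dots,p_k)$. It then also attains it at the proportional vector $q_{[k]}$. Hence $\gamma(q)\in\partial g_k(q_{[k]})$, and (1) follows by symmetry.

Finally, the infimum of $\bar L(\cdot,p)$ over outputs whose support is the top $l$ tokens is $\lambda_l-g_l(p_{(1)},\dots,p_{(l)})$. This is smallest at $l=k(p)$. ∎

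## B Proof of the classification (Theorem 2)

**Top-$k$.** Let $L(q,y)=1-q_y/\|q\|_2$ if $\|q\|_0\le k$, and $L(q,y)=1$ otherwise. For $q$ with support $S$ and $|S|\le k$, Cauchy–Schwarz gives $L(q,p)\ge1-\|p_S\|_2$, with equality exactly when $q_S\propto p_S$. At regular $p$, the top $k$ tokens uniquely maximize $\|p_S\|_2$.

**Thresholds with $0<\beta\le1$.** Choose $\psi$ and $\lambda$ as follows.

- If $\beta<1$, put $\psi(x)=x^{1/(1-\beta)}$ and $\lambda=\tau^{1/(1-\beta)}$.
- If $\beta=1$, put $\psi(x)=(x-\tau)_+^2$ and $\lambda=0$.

In both cases,
$$
p_i\,\psi(p_j/p_i)>\lambda\iff p_j>\tau p_i^\beta.\tag{2}
$$
Call $q$ admissible if it has a unique largest entry $q_i$ and, when $\beta=1$, no ratio $x_j=q_j/q_i$ lies in $(0,\tau]$. For admissible $q$, define
$$
L(q,y)=-K\mathbf 1\{y=i\}+\sum_{j\in\operatorname{supp}q\setminus\{i\}}\Big[\lambda-\psi'(x_j)\mathbf 1\{y=j\}-\big(\psi(x_j)-x_j\psi'(x_j)\big)\mathbf 1\{y=i\}\Big].
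$$
The sum is bounded, so we can choose $K$ such that $L(q,i)<L(q,y)$ for all admissible $q$ and $y\ne i$. Give every inadmissible $q$ a constant loss larger than all these values.

Let $p$ be regular. If $i$ is not the top token of $p$, swapping these two coordinates of $q$ strictly lowers $L(q,p)$. So suppose that $i$ is the top token. A discarded token contributes $0$ to $L(q,p)$. A retained token $j\ne i$ contributes
$$
\lambda-p_i\big[\psi(x_j)+\psi'(x_j)(p_j/p_i-x_j)\big]\ \ge\ \lambda-p_i\psi(p_j/p_i).
$$
Equality holds only for $x_j=p_j/p_i$, because $\psi$ is convex, and strictly convex near $x_j$. Regularity excludes $p_j=\tau p_i^\beta$. By (2), the unique minimizer keeps exactly the tokens above the threshold, in their original proportions.

**Thresholds with $\beta>1$.** Since $V\ge3$, the surface $p_2=\tau p_1^\beta$ contains two nearby strictly decreasing positive vectors with different first coordinates. By strict convexity, their midpoint has $p_2>\tau p_1^\beta$. Move a little mass from the second coordinate to the first in both vectors. This gives two points of $U_1$ whose midpoint is in $U_2$. By linearity, $e_1$ is a minimizer at that midpoint, which contradicts uniqueness.

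**$\epsilon$-sampling and top-$p$.** Put $F(p)=p_2-\tau$ in the first case and $F(p)=\mu-p_1$ in the second. Under the hypotheses, $\{F=0\}$ contains a strictly decreasing positive vector. Let $B$ be a small convex neighborhood of it within this hyperplane of the simplex. Nearby points with $F<0$ lie in $U_1$, and those with $F>0$ lie in $U_2$.

Suppose $L$ justifies the sampler. For $p\in B$, let $q(p)$ be its renormalized top two entries. The line $p+s(q(p)-e_V)$ crosses $B$ transversally. The output is $e_1$ on one side and $q(p)$ on the other. Passing to the limit, both are minimizers at $p$.

The affine function $L(q(p),\cdot)-L(e_1,\cdot)$ is therefore nonnegative on $B$ and zero at the relative interior point $p$. So it vanishes on $B$, and is a multiple of $F$.

Since $V\ge3$, we can choose $p,p'\in B$ with $q(p)\ne q(p')$. Then $L(q(p),\cdot)-L(q(p'),\cdot)$ is a multiple of $F$, and has constant sign on $\{F>0\}$. But each of $q(p)$ and $q(p')$ is the unique minimizer somewhere on that side. This is a contradiction. ∎

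## C Proof of primal rigidity (Theorem 3)

The gradient $\theta(p)$ of $\Phi$ is defined modulo the all-ones vector $\mathbf 1$. As a map into $\mathbb R^V/\mathbb R\mathbf 1$ it is continuous and injective, hence open by invariance of domain. Put
$$
H(\theta)=\sup_q\{\langle\theta,q\rangle-\Phi(q)-R(q)\}.
$$
At regular $p$, the supremum for $\theta(p)$ is finite and attained at $\mathrm{Dec}(p)$. So $H$ is finite everywhere and $1$-Lipschitz in the supremum norm. Also $H(\theta+s\mathbf 1)=H(\theta)+s$. From now on, $\theta(p)$ denotes the representative with $H(\theta(p))=0$. It is continuous in $p$.

Let $g(x)=\sup_{p'}\langle\theta(p'),x\rangle$. Write $p[1{:}l]$ for $p$ with all coordinates after the $l$-th set to zero. For $p\in U_l$ and any $p'$,
$$
\langle\theta(p'),\mathrm{Dec}(p)\rangle\le(\Phi+R)(\mathrm{Dec}(p))=\langle\theta(p),\mathrm{Dec}(p)\rangle .
$$
Hence $G_l(p):=g(p[1{:}l])=\sum_{i\le l}\theta_i(p)p_i$. By continuity, this holds on the closure of $U_l$ in the open simplex. For $p,p'$ in that closure,
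$$
\langle\theta(p),(p'-p)[1{:}l]\rangle\le G_l(p')-G_l(p)\le\langle\theta(p'),(p'-p)[1{:}l]\rangle .
$$
Thus $dG_l=\sum_{i\le l}\theta_i\,dp_i$ there. Let $B$ be an interface between sizes $k-1$ and $k$. We record four facts about $\theta_k$.

1. *It is constant on $B$.* On $B$ we have $G_k-G_{k-1}=\theta_kp_k$ and $d(G_k-G_{k-1})=\theta_k\,dp_k$. So $\theta_k=(G_k-G_{k-1})/p_k$ has zero derivative along $B$.

2. *In $U_k$, it is locally constant in each direction $\text{top-}k(p)-e_j$ with $j>k$.* For $k<V$, the first $k$ coordinates range over an open subset of $\mathbb R^k$. There $g$ has gradient $(\theta_1,\dots,\theta_k)$. By homogeneity, rescaling these coordinates leaves the gradient unchanged.

3. *In $U_{k-1}$, it is locally constant in each direction $e_i-e_1$ with $1<i<k$.* We have $d(\Phi-G_{k-1})=\sum_{j\ge k}\theta_j\,dp_j$. So $\Phi-G_{k-1}$ is locally a function of $(p_k,\dots,p_V)$ alone, and so is its partial derivative $\theta_k$.

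4. *It is constant on no nonempty open subset of $U_{k-1}$ or $U_k$.* Take $p$ in such a subset and a small $s>0$. By openness, the subset contains $p'$ with $\theta(p')=\theta(p)+se_k-H(\theta(p)+se_k)\mathbf 1$. The supremum defining this value of $H$ is attained at $\mathrm{Dec}(p')$, so it is at most $s\,\mathrm{Dec}(p')_k<s$. Hence $\theta_k(p')>\theta_k(p)$.

Suppose a direction from fact 2 or 3 were transversal to $B$ somewhere. Short segments leaving $B$ in that direction would sweep out an open subset of the corresponding cell. By fact 1 and continuity, $\theta_k$ would be constant on it, contrary to fact 4.

So all these directions are tangent to $B$. There are $(V-k)+(k-2)=V-2$ of them and they are linearly independent, so they span the tangent space. Each preserves $p_k/(p_1+\dots+p_k)$. This proves the first claim.

For the second claim, this ratio is not constant on the interface $p_3=\tau p_1$ of min-$p$, on $p_2=\tau$ for $\epsilon$-sampling, or on $p_1=\mu$ for top-$p$. ∎

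## D Proof of the main theorem (Theorem 4)

### D.1 A transport inequality

Let $\mathcal W$ be the set of probability vectors $w=(w_0,\dots,w_N)$ with positive entries.

**Lemma 7.** Suppose $c:\mathcal W\to\mathbb R^{N+1}$ and $a:\mathcal W\to\mathbb R^N$ satisfy
$$
\sum_{j\in S}w_j\big(a_j(w')-a_j(w)\big)\le\langle c(w')-c(w),w\rangle+\rho\tag{3}
$$
for all $w,w'\in\mathcal W$ and $S\subseteq[N]$. Then, for all $W,W'\in\mathcal W$ and integers $n\ge1$,
$$
\sum_{j=1}^N\min(W_j,W_j')\,|a_j(W)-a_j(W')|\le2n\rho+\frac1n\langle c(W')-c(W),W-W'\rangle .
$$

*Proof.* Apply (3) with $S=\{j:a_j(w')>a_j(w)\}$. Apply it again with $w,w'$ exchanged and with the complementary set. Adding gives
$$
\sum_j\min(w_j,w_j')\,|a_j(w)-a_j(w')|\le2\rho+\langle c(w')-c(w),w-w'\rangle .
$$
Cut the segment from $W$ to $W'$ into $n$ equal pieces and sum over them. On each piece, $\min(w_j,w'_j)\ge\min(W_j,W'_j)$ and $w-w'=(W-W')/n$. The triangle inequality handles the left side, and the right side telescopes. ∎

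### D.2 Combs

We prove parts 1 and 2 together. In each case we define $N=2^d$, disjoint *blocks* of positions $b=1,\dots,r$ within the first $t$ positions, and a random *core* $O$ and *teeth* $y^1,\dots,y^N$ around a text $x$ at block $b$.

**Part 1.** Put $d=\lceil\log_2(1/\delta)\rceil$ and $\eta=0$. Block $b$ consists of the $N$ positions following position $(b-1)(N+h)$. The core is $O=e_x$. For each position in the block, independently draw one tooth, uniformly among the texts whose first disagreement with $x$ is at that position.

**Part 2.** Put $d=\lceil\log_2(k/\eta)\rceil$, so that $N+k\le V$. Block $b$ is the single position $b$. Draw a uniformly random list of $k-1+N$ distinct tokens other than $x_b$. Append each to $(x_1,\dots,x_{b-1})$ and complete it with independent uniform tokens. The core gives mass $1-\eta$ to $x$ and mass $\eta/(k-1)$ to each of the first $k-1$ texts. The other $N$ texts are the teeth.

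In both cases, list the teeth in uniformly random order and define the *comb*
$$
C=\frac12\,O+\frac1{2N}\sum_{j=1}^Ne_{y^j}.
$$
Then
$$
\mathrm{Dec}(C)=\mathrm{Dec}(O)=O.\tag{4}
$$
In part 1, this holds because at each position at most one tooth leaves $x$, with conditional probability at most $1/N\le\delta$. In part 2, it holds because $1/N<\eta/(k-1)\le1-\eta$, so the top $k$ tokens at position $b$ are those of the core.

For $x$ uniform, put $A_b=\mathbb E\,L(O,y^1)$. The tooth $y^1$ is uniform. Given $O$ and the first $t$ tokens of $y^1$, its other tokens are still uniform. Therefore
$$
\sigma_t(L)\le A_b\le1.\tag{5}
$$
We will prove that, for $b<r$,
$$
A_{b+1}\le\tfrac12A_b+520\,d\rho+6\eta.\tag{6}
$$
Iterating (6) and using (5) gives $\sigma_t(L)\le2^{1-r}+1040\,d\rho+12\eta$. This is the assertion of parts 1 and 2.

### D.3 A comb of combs

Fix $b<r$. Draw a uniform text $z$ and a comb around it at block $b$, with core $Z$ and teeth $x^1,\dots,x^N$. Around each $x^j$, independently draw a comb $C_j$ at block $b+1$, with core $O_j$. For $w\in\mathcal W$ and $S\subseteq[N]$, consider the model
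$$
P(w,S)=w_0Z+\sum_{j\in S}w_jO_j+\sum_{j\in[N]\setminus S}w_jC_j .
$$

**The output $Q(w)=\mathrm{Dec}(P(w,S))$ does not depend on $S$.** The law of the tokens before block $b+1$ does not depend on $S$. In part 1 there are $h$ positions between the blocks, and in part 2 there is no lookahead. So the decoded law through the end of block $b$ does not depend on $S$.

By the end of block $b$, the texts $x^1,\dots,x^N$ and the texts in $Z$ have distinct prefixes. From the prefix of $x^j$, the decoder continues according to $O_j$ whether or not $j\in S$, by the argument for (4). From every other prefix the model is deterministic, with a continuation independent of $S$, and the decoder follows it.

Put $C_0=Z$, and define
$$
c_j(w)=\mathbb E\,L(Q(w),C_j)\quad(0\le j\le N),\qquad a_j(w)=c_j(w)-\mathbb E\,L(Q(w),O_j)\quad(1\le j\le N).
$$
Then
$$
\mathbb E\,L(Q(w'),P(w,S))=\langle c(w'),w\rangle-\sum_{j\in S}w_ja_j(w').
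$$
The definition of regret gives $L(Q(w),P(w,S))\le L(Q(w'),P(w,S))+\rho$. Taking expectations yields (3).

The branches $1,\dots,N$ are exchangeable given $Z$. Hence, for $i,j\ge1$,
$$
w_i=w_j\quad\Longrightarrow\quad c_i(w)=c_j(w)\ \text{ and }\ a_i(w)=a_j(w).\tag{7}
$$

### D.4 Spreading the mass

For $0\le i\le d$, let $u_i$ be the uniform distribution on the indices $\{1,\dots,2^i\}$. For $i<0$, let $u_i=u_0$. Define
$$
W^d=\Big(\frac12,\frac1{2N},\dots,\frac1{2N}\Big),\qquad W^i=\frac{u_i+W^{i+1}}2\quad(-d\le i<d),
$$
and abbreviate
$$
\alpha_i=a_1(W^i),\qquad f_i=c_1(W^i),\qquad m_i=\langle c(W^i),W^i\rangle .
$$

On the support of $u_i$, both $W^i$ and $W^{i+1}$ are constant and at least $u_i/4$. So (7) and Lemma 7 give
$$
\tfrac14|\alpha_i-\alpha_{i+1}|\le2n\rho+\frac{D_i}{n},\qquad D_i=\langle c(W^{i+1})-c(W^i),\,W^i-W^{i+1}\rangle.\tag{8}
$$

By (7), we also have $\langle c(W^i),u_i\rangle=f_i$ and $\langle c(W^{i+1}),u_i\rangle=f_{i+1}$. Since
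$$
W^i-W^{i+1}=u_i-W^i=\tfrac12(u_i-W^{i+1}),
$$
it follows that
$$
D_i=\tfrac12(f_{i+1}-m_{i+1})-(f_i-m_i).
$$
Inequality (3), with $S=\varnothing$, $w=W^i$ and $w'=W^{i+1}$, reads $m_i\le\frac12(f_{i+1}+m_{i+1})+\rho$. Therefore
$$
D_i\le f_{i+1}-f_i+\rho .
$$
Sum (8) over the $2d$ values of $i$, with $n=16$. Using $f_{-d}\ge0$, we obtain
$$
\alpha_{-d}-\alpha_d\le256\,d\rho+\tfrac14f_d+\tfrac12\,d\rho.\tag{9}
$$

### D.5 The two ends of the path

**At $W^d$.** The decoder discards all $N$ branches, as in (4), so $Q(W^d)=Z$. Condition on $Z$ and on the tokens of $x^1$ through block $b$. The text $x^1$, and each other text in the comb around it, is then a uniform continuation of that prefix. Hence
$$
\mathbb E\,L(Z,C_1)=\mathbb E\,L(Z,O_1)=\mathbb E\,L(Z,x^1)=A_b .
$$
That is,
$$
\alpha_d=0,\qquad f_d=A_b.\tag{10}
$$

**At $W^{-d}$.** Write $Q=Q(W^{-d})$. By (4) and the definition of regret, $L(Q,C_1)\ge L(O_1,C_1)-\rho$. Since $x^1$ is uniform and $L\ge0$,
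$$
f_{-d}\ge\tfrac12A_{b+1}-\rho .
$$

We next bound $L(Q,O_1)$. Let $P=P(W^{-d},[N])$, and note that $W^{-d}_1\ge1-1/(2N)$.

In part 1, every conditional of $P$ along $x^1$ is supported on at most two tokens. It gives the next token of $x^1$ probability at least $P(x^1)\ge1-\delta$. So $Q=e_{x^1}=\mathrm{Dec}(e_{x^1})$, and normalization gives $L(Q,O_1)\le\rho$.

In part 2, $P(x^1)\ge1-\eta-1/(2N)\ge1-5\eta/4$. Normalization gives $\inf_{Q'}L(Q',P)\le5\eta/4$. Since $P\ge O_1/2$, we get $L(Q,O_1)\le2L(Q,P)\le2\rho+3\eta$.

In both cases,
$$
\alpha_{-d}\ge\tfrac12A_{b+1}-3\rho-3\eta.\tag{11}
$$
Substituting (10) and (11) into (9) gives
$$
A_{b+1}\le\tfrac12A_b+513\,d\rho+6\rho+6\eta .
$$
This implies (6), and proves parts 1 and 2.

### D.6 Zero regret

For part 3, draw $z$ uniformly. Draw $x$ uniformly among texts with $x_1\ne z_1$. Draw $y$ uniformly among texts whose first disagreement with $x$ is at position $h+2$. Use the definitions of Section D.3 with
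$$
N=1,\qquad Z=e_z,\qquad O_1=e_x,\qquad C_1=(1-\delta)e_x+\delta e_y .
$$
The output is again independent of $S$, so (3) holds with $\rho=0$. Letting $n\to\infty$ in Lemma 7 shows that $a_1$ is constant on $\mathcal W$.

At $w_1=\delta$, the output is $e_z$. The pairs $(z,x)$ and $(z,y)$ have the same law, so $a_1=0$.

At $w_1=1-\delta$, the output is $e_x$. Zero regret gives $L(e_x,x)=0$, so $a_1=\delta\,\mathbb E\,L(e_x,y)\ge\delta\,\sigma_{h+2}(L)$. Hence $\sigma_{h+2}(L)=0$. ∎

## E Proofs of Theorem 5 and Corollary 6

**Theorem 5.** Put $M=\ln(1/\delta)>1$. Then $L_\delta(Q,y)=1-\ln_+(Q(y)/\delta)/M$, and this loss is normalized.

If $P(y)>\delta$, every conditional probability along $y$ exceeds $\delta$, so $\mathrm{Dec}(P)(y)\ge P(y)$. If $P(y)\le\delta$, then $L_\delta(P,y)=1$. Therefore $L_\delta(\mathrm{Dec}(P),P)\le L_\delta(P,P)$.

For any $Q$, the inequalities $\ln_+(xx')\le\ln_+x+\ln_+x'$ and $\ln_+x\le x/\mathrm e$ give
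$$
L_\delta(P,P)-L_\delta(Q,P)\le\frac1M\sum_{y:P(y)>0}P(y)\ln_+\frac{Q(y)}{P(y)}\le\frac1{\mathrm eM}.
$$
This proves the regret bound.

If $Y$ is uniform on the $V^{T-t}\ge1/\delta$ continuations of a prefix, then $\mathbb E\ln_+(Q(Y)/\delta)\le\mathbb E\,Q(Y)/(\mathrm e\delta)\le1/\mathrm e$. So $\sigma_t(L_\delta)\ge1-1/\mathrm e\ge1/2$. ∎

**Corollary 6.** Each listed sampler keeps every token of probability greater than $\delta$, and renormalization does not lower a retained probability. Theorem 5, applied to the normalized loss $2\sigma L_\delta$, gives the upper bounds.

For the first lower bound, apply part 1 of Theorem 4 at level $\delta/3$, with $h=0$ and $r=\lceil\log_2(4/\sigma)\rceil$. For the second, apply part 2 with $\eta=\sigma/48$ and $r=\lceil\log_2(8/\sigma)\rceil$. In each case, the terms not involving $\rho$ sum to at most $\sigma/2$. ∎
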